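\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\PD}{{\rm PD}}
\newcommand{\vv}[1]{{\boldsymbol #1}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Coro}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Example}[Thm]{Example}
\numberwithin{equation}{section}

\title[Paintboxes and block counts of hitting partitions]{Hitting partitions of max-infinitely-divisible distributions: paintboxes, block counts and the Poisson--Dirichlet family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy

\begin{abstract}
We characterize, by a paintbox formula, all exchangeable random partitions of $\N$ that are hitting partitions of max-infinitely-divisible sequences with continuous marginals. This extends a theorem of Stoev and Wang on sub-Fr\'echet laws. For every max-stable vector, we prove that the number $K$ of blocks of the hitting partition is such that $\P(K>k)^{1/k}$ is non-increasing in $k$. Conversely, every law with this property is a limit of laws of such block counts. As a consequence, for $\alpha\in(0,1)$ the Poisson--Dirichlet partition $\PD(\alpha,\theta)$ is the hitting partition of a max-stable sequence if and only if $\theta\ge0$.
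\end{abstract}

\maketitle

\section{Introduction}

A max-infinitely-divisible (max-i.d.) random vector is the coordinatewise maximum of the points of a Poisson process. Its \emph{hitting partition}, or hitting scenario, records which coordinates owe their values to the same point. These partitions govern the conditional laws of max-stable and max-i.d.\ processes \cite{WS11,DE13}. They also appear in the study of concurrent extremes and records \cite{DRS18,DZ18} and, more recently, in Bayesian survival analysis \cite{B25}. This paper asks which random partitions can arise in this way.

We first fix the setting. Write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, $[n]=\{1,\dots,n\}$ and $\vee$ for the coordinatewise maximum. Let $T$ be $[n]$ or $\N$, and let $\mu$ be a measure on $[0,\infty)^T\setminus\{\vv0\}$ such that, for every $i\in T$,
\begin{equation}\label{eq:margins}
\Lambda_i(x):=\mu(f_i>x)\ \text{ is finite and continuous on $(0,\infty)$, and }\ \Lambda_i(0+)=\infty .
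\end{equation}
If $\{\vv\Psi_\ell\}_{\ell\in\N}$ is a Poisson process with intensity $\mu$, then $\vv\zeta=\bigvee_\ell\vv\Psi_\ell$ is max-i.d.\ with \emph{exponent measure} $\mu$. By \eqref{eq:margins}, almost surely each $\zeta_i$ is positive and equals $\Psi_{\ell,i}$ for exactly one index $\ell=\ell^*(i)$. The hitting partition is the partition of $T$ defined by
\[
i\sim j\quad\Longleftrightarrow\quad \ell^*(i)=\ell^*(j).
\]
Applying $x\mapsto1/\Lambda_i(x)$ to the $i$-th coordinate leaves this partition unchanged and reduces us to the \emph{standard} case $\Lambda_i(x)=1/x$, in which the marginals are standard $1$-Fr\'echet. After standardization, every max-i.d.\ vector or sequence with continuous marginal distribution functions has such a representation, with a unique $\mu$ (see \cite[Chapter 5]{R87} and \cite{V85}). \emph{All max-i.d.\ laws in this paper have continuous marginals.} We call $\vv\zeta$ max-stable if its standard exponent measure satisfies $\mu(cA)=c^{-1}\mu(A)$ for all $c>0$.

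Stoev and Wang \cite{SW19} considered the \emph{sub-Fr\'echet} laws. For these, $\Psi_{\ell,i}=J_\ell Y_{\ell,i}$, where the $J_\ell$ are the jumps of a subordinator and the $Y_{\ell,i}$ are independent $1$-Fr\'echet variables. Their main theorem identifies the hitting partition as the paintbox partition with weights $J_\ell/\sum_{\ell'}J_{\ell'}$. This yields two one-parameter subfamilies of the Poisson--Dirichlet partitions. Recall that under $\PD(\alpha,\theta)$ a given partition of $[n]$ with block sizes $n_1,\dots,n_k$ has probability
\begin{equation}\label{eq:EPPF}
p_{\alpha,\theta}(n_1,\dots,n_k)=\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{(\theta+1)_{n-1}}\prod_{j=1}^k(1-\alpha)_{n_j-1},
\end{equation}
where $(x)_m=x(x+1)\cdots(x+m-1)$; see \cite[Theorem 3.2]{P06}. Stable subordinators give $\PD(\alpha,0)$, and gamma subordinators give $\PD(0,\theta)$ through a law that is not max-stable. Stoev and Wang remarked that the other parameter values seem to lie outside the sub-Fr\'echet class, and that other marks $Y_{\ell,i}$ could produce other exchangeable partitions. On the first point, see also \cite{LPW08}, where the normalized subordinators of Gibbs type are determined.

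For max-stable laws, we determine exactly which parameters occur. We leave aside the values for which $\PD(\alpha,\theta)$ has a single block or only singletons. These come from complete dependence and independence, respectively.

\begin{Thm}\label{thm:PD}
\begin{enumerate}[(i)]
\item Let $0\le\alpha<1$ and $\theta>-\alpha$. The $\PD(\alpha,\theta)$ partition of $\N$ is the hitting partition of some max-stable sequence if and only if $\theta\ge0$.
\item Let $\alpha<0$ and $\theta=-m\alpha$ for an integer $m\ge2$. The $\PD(\alpha,\theta)$ partition of $\N$ is not the hitting partition of any max-i.d.\ sequence.
\end{enumerate}
\end{Thm}

The sequences here are not assumed to be exchangeable. The existence statement in (i) is a translation of the regenerative compositions of Gnedin and Pitman \cite{GP05a,GP05b}; see also \cite{J06}. The two non-existence statements are new, and they follow from two general results.

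The first, Theorem \ref{thm:paintbox}, extends the theorem of Stoev and Wang to a characterization of all exchangeable hitting partitions of $\N$. They are the paintbox partitions whose weights are the winning probabilities in a Poisson family of distribution functions. The exponent measures of exchangeable max-stable and max-i.d.\ sequences were described by Mai \cite{M20} and by Br\"uck, Mai and Scherer \cite{BMS23}. The additional step here is that exchangeability of the partition alone suffices, even if its restrictions to the sets $[n]$ come from unrelated vectors.

The second, Theorem \ref{thm:blocks}, concerns the number $K$ of blocks for an arbitrary max-stable vector. It states that
\[
\P(K>1)\ \ge\ \P(K>2)^{1/2}\ \ge\ \P(K>3)^{1/3}\ \ge\ \cdots,
\]
and that these inequalities describe exactly the closure of the set of possible laws of $K$, as the dimension varies. In particular, the concurrence probability $\P(K=1)$ of \cite{DRS18} never exceeds $1/\E K$. The proof expresses the tail probabilities of $K$ as limits of Hilbert functions and applies a theorem of Macaulay.

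One case of the Poisson--Dirichlet question remains. For $-\alpha<\theta<0$, we do not decide whether $\PD(\alpha,\theta)$ can come from a max-i.d.\ sequence that is not max-stable.

Section \ref{sec:paintbox} treats the paintbox representation and Section \ref{sec:blocks} the number of blocks. Theorem \ref{thm:PD} is proved in Section \ref{sec:PD}.

\section{Exchangeable hitting partitions of max-i.d.\ distributions}\label{sec:paintbox}

Given random weights $\{P_\ell\}_{\ell\in\N_0}$ with sum one, draw conditionally i.i.d.\ labels $X_1,X_2,\dots$ with these probabilities, and put $i\neq j$ in the same block when $X_i=X_j>0$. This is the \emph{paintbox partition} with weights $\{P_\ell\}$. The weight $P_0$ is the frequency of singletons \cite[Chapter 2]{P06}.

We identify probability measures on $[0,\infty)$ with their distribution functions, and let $\mathcal G$ be the set of those different from $\delta_0$.

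\begin{Def}
A measure $\beta$ on $(0,\infty)$ and a measure $\rho$ on $\mathcal G$ form an \emph{admissible pair} if
\[
\Lambda(x):=\beta(x,\infty)+\int_{\mathcal G}(1-G(x))\,\rho(dG)
\]
is finite and continuous on $(0,\infty)$ and $\Lambda(0+)=\infty$. Let $\{G_\ell\}_{\ell\in\N}$ be a Poisson process with intensity $\rho$, padded with copies of $\delta_0$ if it is finite, and put $G_0(x)=e^{-\beta(x,\infty)}$. The \emph{weights} of the pair are
\begin{equation}\label{eq:weights}
P_\ell:=\int_{(0,\infty)}\ \prod_{\ell'\in\N_0\setminus\{\ell\}}G_{\ell'}(x)\;G_\ell(dx),\qquad \ell\in\N_0 .
\end{equation}
The pair is \emph{homogeneous} if there are $b\in[0,1]$ and a probability measure $Q$ on the distributions in $\mathcal G$ of mean one, such that $\beta(dx)=bx^{-2}dx$ and $\rho$ is the image of $(1-b)\xi^{-2}d\xi\,Q(dF)$ under $(\xi,F)\mapsto F(\cdot/\xi)$.
\end{Def}

\begin{Thm}\label{thm:paintbox}
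For an exchangeable random partition $\Pi$ of $\N$, with restrictions $\Pi_n$ to $[n]$, the following are equivalent.
\begin{enumerate}[(i)]
\item For every $n$, $\Pi_n$ has the law of the hitting partition of some $n$-dimensional max-i.d.\ vector.
\item $\Pi$ has the law of the hitting partition of an exchangeable max-i.d.\ sequence.
\item $\Pi$ has the law of the paintbox partition with the weights \eqref{eq:weights} of an admissible pair.
\end{enumerate}
The equivalence also holds with ``max-stable'' in (i) and (ii) and with a homogeneous pair in (iii).
\end{Thm}

\begin{Example}
Take $\beta=0$ and $G_\ell(x)=e^{-J_\ell/x}$, where $\{J_\ell\}$ is an infinite Poisson process with finite sum $J_*$. Then
\[
P_\ell=\int_0^\infty J_\ell x^{-2}e^{-J_*/x}dx=J_\ell/J_*,\qquad\ell\in\N,
\]
and we recover the weights of \cite[Theorem 2.3]{SW19}.
\end{Example}

The proof uses two lemmas.

\begin{Lem}\label{lem:cont}
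Suppose that standard max-i.d.\ vectors $\vv\zeta^{(m)}$ of dimension $n$ converge in law to $\vv\zeta$. Then $\vv\zeta$ is standard max-i.d., it is max-stable if all the $\vv\zeta^{(m)}$ are, and the hitting partitions converge in law.
\end{Lem}

\begin{proof}
Max-i.d.\ laws are closed under weak convergence \cite[Proposition 5.1]{R87}. The exponent measures satisfy
\[
\mu_m([\vv0,\vv x]^c)=-\log\P(\vv\zeta^{(m)}\le\vv x)\longrightarrow\mu([\vv0,\vv x]^c),\qquad\vv x\in(0,\infty)^n .
\]
Hence homogeneity passes to the limit, and $\mu_m\to\mu$ vaguely on $[0,\infty]^n\setminus\{\vv0\}$. Fix $\varepsilon>0$. The set $\{\max_if_i>\varepsilon\}$ has $\mu$-null boundary, so the restrictions of $\mu_m$ to it converge weakly as finite measures. By Skorokhod's representation, we may couple the Poisson processes on this set so that, almost surely, the numbers of points eventually agree and the points converge.

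With probability at least $1-ne^{-1/\varepsilon}$, every coordinate of $\vv\zeta$ exceeds $\varepsilon$. On this event, each coordinate has a unique maximizing point. For large $m$ the corresponding point is then the maximizer for $\vv\zeta^{(m)}$, and the partitions agree. Let $\varepsilon\downarrow0$.
\end{proof}

The next lemma is due to Br\"uck, Mai and Scherer \cite{BMS23}. We include a short proof in our conventions. Let $\beta_i$ be the image of $\beta$ under $x\mapsto x\vv e_i$, where $\vv e_i$ is the $i$-th unit sequence.

\begin{Lem}\label{lem:BMS}
The exponent measure of an exchangeable standard max-i.d.\ sequence has the form
\begin{equation}\label{eq:mu}
\mu=\sum_{i\in\N}\beta_i+\int_{\mathcal G}G^{\otimes\N}\rho(dG)
\end{equation}
for an admissible pair $(\beta,\rho)$.
\end{Lem}

\begin{proof}
By uniqueness, $\mu$ is invariant under finite permutations. For $x>0$, its restriction to $\{f_i>x\}$ is finite and is exchangeable in the other coordinates. Countably many such sets cover the space. De Finetti's theorem therefore shows that, for $\mu$-almost every $\vv f$, the empirical distributions of $f_1,\dots,f_n$ converge weakly to some $G_{\vv f}$. It also gives $\mu(f_i>x,\ f_j>0,\ G_{\vv f}=\delta_0)=0$ for $j\ne i$. Thus the restriction of $\mu$ to $\{G_{\vv f}=\delta_0\}$ is carried by the axes, and by symmetry it equals $\sum_i\beta_i$ for some $\beta$.

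The portmanteau theorem and Fatou's lemma give $\int(1-G_{\vv f}(x))\,\mu(d\vv f)\le1/x$. Hence the permutation-invariant sets $\{1-G_{\vv f}(1/m)>1/m\}$ have finite measure. They increase to $\{G_{\vv f}\ne\delta_0\}$. De Finetti's theorem on each of them gives the second term of \eqref{eq:mu}, with $\rho$ the image of $\mu$ under $\vv f\mapsto G_{\vv f}$, restricted to $\mathcal G$. Finally, $\Lambda(x)=\mu(f_1>x)=1/x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:paintbox}]
Clearly (ii) implies (i). For the converse we use a Ramsey argument of the kind introduced by Brunel and Sucheston \cite{BS74}. The laws on $\R^n$ with standard Fr\'echet marginals form a compact metric space $\mathcal L_n$ for the Prokhorov metric. Fix $m$, and for each $n\le m$ split $\mathcal L_n$ into finitely many cells of diameter at most $1/m$. Take a standard max-i.d.\ vector of dimension $N$ whose hitting partition has the law of $\Pi_N$. Colour each $n$-subset of $[N]$ by the cell containing the law of the corresponding subvector, listed in increasing order.

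If $N$ is large enough, Ramsey's theorem provides an $m$-subset of $[N]$ on which all $m$ colourings are constant. Call the corresponding subvector $\vv\zeta^{(m)}$. Its hitting partition has the law of $\Pi_m$, because $\Pi_N$ is exchangeable. Any two of its increasing $n$-dimensional marginals are within distance $1/m$.

By a diagonal argument, along a subsequence the first $n$ coordinates of $\vv\zeta^{(m)}$ converge in law for every $n$. The limits are the marginals of an infinite sequence $\vv\zeta$, all of whose subsequences have the same law. By the theorem of Ryll-Nardzewski \cite[Theorem 1.1]{K05}, $\vv\zeta$ is exchangeable. Lemma \ref{lem:cont} now gives (ii), in both the max-i.d.\ and the max-stable case.

Next, let $(\beta,\rho)$ be admissible. The measure \eqref{eq:mu} satisfies \eqref{eq:margins} with $\Lambda_i=\Lambda$, and it defines an exchangeable max-i.d.\ sequence. We construct its Poisson process as follows. Attach to each $G_\ell$, $\ell\in\N$, an i.i.d.\ sample $\vv Y_\ell=(Y_{\ell,i})_{i\in\N}$ from $G_\ell$. On each axis $i$, add an independent Poisson process with intensity $\beta$. Its largest value $Y_{0,i}$, taken to be zero if it is empty, has law $G_0$.

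Given $\{G_\ell\}$, the columns $(Y_{\ell,i})_{\ell\in\N_0}$ are i.i.d.\ in $i$ and have independent entries. Almost surely, column $i$ has a positive maximum, attained at a unique index $X_i$. Therefore the $X_i$ are conditionally i.i.d., with
\[
\P(X_i=\ell\mid\{G_{\ell'}\})=\P\bigl(Y_{\ell,i}>0,\ Y_{\ell',i}\le Y_{\ell,i}\text{ for all }\ell'\ne\ell\bigm|\{G_{\ell'}\}\bigr)=P_\ell .
\]
A point on an axis contributes to only one coordinate. So, for $i\ne j$, we have $i\sim j$ exactly when $X_i=X_j>0$. The hitting partition is thus the paintbox partition with weights \eqref{eq:weights}. Together with Lemma \ref{lem:BMS}, this proves that (ii) and (iii) are equivalent.

Finally, by \cite[Theorem 2.2]{M20}, the exchangeable standard max-stable sequences are those for which
\[
-\log\P(\zeta_i\le x_i,\ i\le n)=b\sum_{i=1}^n\frac1{x_i}+(1-b)\int\!\!\int_0^\infty\Bigl(1-\prod_{i=1}^nF(sx_i)\Bigr)ds\,Q(dF)
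\]
for all $n$, with $b$ and $Q$ as in the definition of a homogeneous pair. The substitution $s=1/\xi$ shows that their exponent measures are exactly the measures \eqref{eq:mu} of homogeneous pairs. This proves the max-stable version.
\end{proof}

\begin{Coro}\label{coro:dichotomy}
Suppose that the hitting partition $\Pi$ of a max-i.d.\ sequence is exchangeable. Then either $\Pi$ is almost surely a single block or, for every $n$, $\Pi_n$ consists of singletons with positive probability.
\end{Coro}

\begin{proof}
By Theorem \ref{thm:paintbox} and Lemma \ref{lem:BMS}, we may assume \eqref{eq:mu}. If $\beta=0$ and $\rho$ is carried by point masses, all Poisson points are constant sequences and $\Pi$ is a single block. Otherwise there is a rational $x>0$ with $\beta(x,\infty)>0$ or $\rho(0<G(x)<1)>0$. The disjoint sets
\[
A_i=\{f_i>x,\ f_j\le x\text{ for }j\in[n]\setminus\{i\}\},\qquad i\in[n],
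\]
then have measure $\beta(x,\infty)+\int(1-G(x))G(x)^{n-1}\rho(dG)>0$. They lie in the set $\{\max_{i\le n}f_i>x\}$, which has finite measure. With positive probability, each $A_i$ contains a Poisson point and the rest of this set contains none. On this event $\Pi_n$ consists of singletons.
\end{proof}

\section{The number of blocks for max-stable distributions}\label{sec:blocks}

No exchangeability is assumed in the main result of this section.

\begin{Thm}\label{thm:blocks}
\begin{enumerate}[(i)]
\item Let $K$ be the number of blocks of the hitting partition of a max-stable vector. Then
\begin{equation}\label{eq:IFRA}
\P(K>k+1)^{1/(k+1)}\le\P(K>k)^{1/k},\qquad k\in\N .
\end{equation}
\item Every law on $\N$ that satisfies \eqref{eq:IFRA} is a limit, in total variation, of laws of the number of blocks for max-stable vectors of varying dimension.
\end{enumerate}
\end{Thm}

In reliability theory, \eqref{eq:IFRA} is called the increasing failure rate average property. It is known to hold for the number of failures that bring down a coherent system with exchangeable components \cite{RSW80}, and its continuous version characterizes limits of lifetimes of coherent systems with independent exponential components \cite{BEM66}. Part (ii) is proved by encoding such a system as a max-stable vector.

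For part (i), we start with a deterministic statement. For vectors $\vv f_1,\dots,\vv f_N\in[0,\infty)^n\setminus\{\vv0\}$ and $A\subset[N]$, put
\[
\vv f_A=\bigvee_{\ell\in A}\vv f_\ell,\qquad W(A)=\{\ell\in[N]:\vv f_\ell\not\le\vv f_A\},
\]
with $\vv f_\emptyset=\vv0$. Call a non-empty set $B$ a \emph{basis} if $\vv f_\ell\not\le\vv f_{B\setminus\{\ell\}}$ for all $\ell\in B$. This is the language of violator spaces \cite{GMRS08}, with $W(A)$ the set of violators of $A$. A dimension count for samples classified by basis size and number of violators appears in \cite{Scen26}. Our argument follows Stanley's method \cite{S75} of reducing a monomial quotient ring by linear forms.

We use two facts about a proper homogeneous ideal $I$ of $S=\R[z_1,\dots,z_N]$.
\begin{enumerate}[(a)]
\item If $S/I$ has projective dimension at most $r\le N$, there are $N-r$ linear forms that form a regular sequence on $S/I$. Factoring them out multiplies the Hilbert series by $(1-t)^{N-r}$. This follows from the Auslander--Buchsbaum formula, since $\R$ is infinite \cite[Theorem 1.3.3, Proposition 1.5.12]{BH98}.
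\item Let $H(k)$ be the dimension of the degree-$k$ part of $S/I$. For $k,y\in\N$,
\begin{equation}\label{eq:Macaulay}
H(k)\le\binom{y+k-1}{k}\quad\Longrightarrow\quad H(k+1)\le\binom{y+k}{k+1}.
\end{equation}
This is a special case of Macaulay's theorem \cite[Theorem 4.2.10]{BH98}.
\end{enumerate}

\begin{Lem}\label{lem:Hilbert}
Suppose that no two of $\vv f_1,\dots,\vv f_N$ take the same positive value in the same coordinate. For $1\le r\le N$, the sequence
\begin{equation}\label{eq:H}
H(k)=\binom{r+k-1}{k}-\sum_{\substack{B\ \mathrm{basis}\\ |B|\le k,\ |W(B)|<r}}\binom{r-|W(B)|+k-|B|-1}{k-|B|}
\end{equation}
satisfies \eqref{eq:Macaulay}.
\end{Lem}

\begin{proof}
For every non-empty $A\subset[N]$, there is exactly one basis $B$ such that
\begin{equation}\label{eq:interval}
B\subset A\subset[N]\setminus W(B).
\end{equation}
Indeed, \eqref{eq:interval} says that $B\subset A$ and $\vv f_B=\vv f_A$. Each positive coordinate of $\vv f_A$ is attained by a unique element of $A$. A subset $B$ of $A$ has $\vv f_B=\vv f_A$ if and only if it contains all these elements, and it is then a basis if and only if it contains no others. Note that \eqref{eq:interval} implies $W(A)=W(B)$.

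For $-1\le v<r$, let $I_v\subset S$ be spanned by the monomials whose support $A$ satisfies $|W(A)|\le v$. Since $W(A)$ decreases as $A$ increases, $0=I_{-1}\subset I_0\subset\dots\subset I_{r-1}=:I$ are ideals. They are proper, because $|W(\emptyset)|=N\ge r$.

The monomials in $I_v\setminus I_{v-1}$ are grouped by \eqref{eq:interval} according to the bases $B$ with $|W(B)|=v$. The group of $B$ consists of the products of $\prod_{\ell\in B}z_\ell$ with arbitrary monomials in the variables outside $W(B)$. Multiplication by such a variable preserves the group. Multiplication by $z_\ell$ with $\ell\in W(B)$ leads into $I_{v-1}$, since $W(A\cup\{\ell\})\subset W(A)\setminus\{\ell\}$. Consequently, as graded $S$-modules,
\begin{equation}\label{eq:filtration}
I_v/I_{v-1}\ \cong\bigoplus_{B\ \mathrm{basis},\ |W(B)|=v}\bigl(S/(z_\ell:\ell\in W(B))\bigr)(-|B|),
\end{equation}
where $(-|B|)$ means that the generator has degree $|B|$.

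Each summand has a Koszul resolution of length $v\le r-1$. By induction along the filtration, $I$ has projective dimension at most $r-1$, so $S/I$ has projective dimension at most $r$. By \eqref{eq:filtration}, the Hilbert series of $S/I$ is
\[
(1-t)^{-N}-\sum_{B\ \mathrm{basis},\ |W(B)|<r}t^{|B|}(1-t)^{-(N-|W(B)|)} .
\]
By (a), some homogeneous quotient of $S$ has this Hilbert series with $N$ replaced by $r$ in the exponents. Its coefficient of $t^k$ is \eqref{eq:H}, and (b) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blocks}(i)]
Let $\mu$ be the standard exponent measure, and put $V(\vv x)=\mu(\vv f\not\le\vv x)\in(0,\infty]$ and $\pi_j=\P(K=j)$. Let $\mathcal B_j$ be the set of $j$-tuples $(\vv f_1,\dots,\vv f_j)$ for which $[j]$ is a basis. For such a tuple, we abbreviate $V(\vv f_1\vee\dots\vee\vv f_j)$ to $V$.

\emph{Step 1: scaling.} Almost surely, the points that contribute to the maximum form the only basis in the Poisson process whose maximum dominates all other points. The multivariate Mecke formula \cite[Theorem 4.4]{LP18} gives, as in \cite{DE13},
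\[
\pi_j=\frac1{j!}\int_{\mathcal B_j}e^{-V}d\mu^{\otimes j}.
\]
Put $m_j(v)=\mu^{\otimes j}(\mathcal B_j\cap\{V\le v\})$. Dividing all $j$ vectors by $v$ preserves $\mathcal B_j$, multiplies $V$ by $v$ and multiplies measures of sets by $v^j$. Hence $m_j(v)=v^jm_j(1)$, and the integral above equals $j!\,m_j(1)$. We obtain
\begin{equation}\label{eq:scaling}
m_j(v)=\pi_jv^j,\qquad v>0 .
\end{equation}

\emph{Step 2: truncation.} Let $D=\{\max_if_i>1/2\}$, $M=\mu(D)\in[2,\infty)$ and $V_D(\vv x)=\mu(\vv f\in D,\ \vv f\not\le\vv x)$. If some $x_i\le1/2$, then $V(\vv x)\ge V_D(\vv x)\ge2$. If all $x_i>1/2$, then $V(\vv x)=V_D(\vv x)$, and all members of a basis with maximum $\vv x$ lie in $D$. Therefore
\begin{equation}\label{eq:trunc}
\mathcal B_j\cap D^j\cap\{V_D<2\}=\mathcal B_j\cap\{V<2\},\quad\text{and $V_D=V$ on this set.}
\end{equation}

\emph{Step 3: the limit of the Hilbert function.} Let $\vv f_1,\vv f_2,\dots$ be i.i.d.\ with law $\mu(\cdot\cap D)/M$. They almost surely have no positive ties. Let $H_N$ be the sequence \eqref{eq:H} for the first $N$ vectors and $r=\lfloor N/M\rfloor$. We claim that, for each $k\in\N$,
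\begin{equation}\label{eq:limit}
\lim_{N\to\infty}\frac{k!\,H_N(k)}{r^k}=\P(K>k)\quad\text{a.s.}
\end{equation}

Fix $j\le k$. Let $\varphi(u)=(1-u)^{k-j}\mathbf 1\{u<1\}$, a non-increasing function on $\R$. Uniformly over $0\le v<r$,
\[
r^{-(k-j)}\binom{r-v+k-j-1}{k-j}=\frac{\varphi(v/r)}{(k-j)!}+O(1/r).
\]
There are $O(r^j)$ bases of size $j$. After division by $r^k$, their contribution to the sum in \eqref{eq:H} is thus $U_N/(k-j)!+o(1)$, where
\[
U_N=r^{-j}\sum_{B\ \mathrm{basis},\ |B|=j}\varphi(|W(B)|/r).
\]
By the multivariate Glivenko--Cantelli theorem, $\max_B\bigl||W(B)|/r-V_D(\vv f_B)\bigr|\to0$ almost surely. So, for $\delta\in(0,1)$ and large $N$, $U_N$ lies between the two sums obtained on replacing $|W(B)|/r$ by $V_D(\vv f_B)\pm\delta$. Each of these is a $U$-statistic with bounded kernel, multiplied by $\binom Njr^{-j}\to M^j/j!$. By the strong law for $U$-statistics \cite[Section 5.4]{Se80}, they converge almost surely to
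\[
\frac1{j!}\int_{\mathcal B_j\cap D^j}\varphi(V_D\pm\delta)\,d\mu^{\otimes j}=\frac{\pi_j}{j!}\int_0^2\varphi(v\pm\delta)\,jv^{j-1}dv .
\]
The equality uses \eqref{eq:trunc} and \eqref{eq:scaling}. Letting $\delta\downarrow0$ along a sequence, we get
\[
\frac{U_N}{(k-j)!}\longrightarrow\frac{\pi_j}{j!\,(k-j)!}\int_0^1(1-v)^{k-j}jv^{j-1}dv=\frac{\pi_j}{k!}.
\]
Hence $k!H_N(k)/r^k\to1-\pi_1-\dots-\pi_k$, which is \eqref{eq:limit}.

\emph{Step 4: conclusion.} Take $c>\P(K>k)^{1/k}$ and $y=\lceil cr\rceil$. By \eqref{eq:limit}, for large $N$ we have $H_N(k)\le y^k/k!\le\binom{y+k-1}k$. Lemma \ref{lem:Hilbert} gives
\[
H_N(k+1)\le\binom{y+k}{k+1}\sim\frac{(cr)^{k+1}}{(k+1)!}.
\]
By \eqref{eq:limit} for $k+1$, it follows that $\P(K>k+1)\le c^{k+1}$. Let $c\downarrow\P(K>k)^{1/k}$.
\end{proof}

The constructions below are max-linear. Let $Z_u$ be finitely many independent standard Fr\'echet variables, and let $\zeta_i=\max_ua_{u,i}Z_u$, where $a_{u,i}\ge0$ and $\max_ua_{u,i}>0$ for every $i$. This vector is max-stable. Its Poisson process is the union over $u$ of the non-zero points $\xi\vv a_u$, where $\xi$ runs over independent Poisson processes with intensity $x^{-2}dx$ and largest points $Z_u$. So $i\sim j$ exactly when the maxima defining $\zeta_i$ and $\zeta_j$ are attained at the same $u$.

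\begin{proof}[Proof of Theorem \ref{thm:blocks}(ii)]
Let $\kappa$ be an $\N$-valued random variable such that $c_k=\P(\kappa>k)^{1/k}$ is non-increasing. Fix integers $N\ge m\ge1$ and put $N_k=\lfloor c_kN\rfloor$. Let $\mathcal F$ consist of the empty set and of all sets $F$ with $1\le|F|<m$ and $F\subset[N_{|F|}]$. As $N_k$ is non-increasing, $\mathcal F$ is closed under taking subsets. Consider the max-stable vector
\[
\zeta_F=\max_{u\in[N]\setminus F}Z_u,\qquad F\in\mathcal F .
\]
Let $T_k$ be the set of indices of the $k$ largest $Z_u$. For $k<N$, the $(k+1)$-th largest variable gives $\zeta_F$ if and only if $F$ contains $T_k$ but not $T_{k+1}$. Such an $F\in\mathcal F$ exists if and only if $T_k\in\mathcal F$. It follows that $K>k$ if and only if $T_k\in\mathcal F$. Since $T_k$ is a uniform $k$-subset of $[N]$, we have $K\le m$ and
\[
\P(K>k)=\binom{N_k}k\Big/\binom Nk\longrightarrow c_k^k=\P(\kappa>k),\qquad 1\le k<m,
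\]
as $N\to\infty$. Thus $K$ converges in total variation to $\min(\kappa,m)$. Now let $m\to\infty$.
\end{proof}

\begin{Coro}\label{coro:tails}
\begin{enumerate}[(i)]
\item For a max-stable vector with concurrence probability $p=\P(K=1)$, we have $\P(K>k)\le(1-p)^k$ for all $k\in\N$, and $p\,\E K\le1$.
\item Let $K_n$ be the numbers of blocks for a sequence of max-stable vectors, and suppose that $K_n/a_n\to L$ in law with $a_n\to\infty$. Then $\P(L>s)^{1/s}$ is non-increasing in $s>0$. If $\P(L>0)>0$, then $\P(L\le s)=O(s)$ as $s\downarrow0$.
\end{enumerate}
\end{Coro}

\begin{proof}
For (i), iterate \eqref{eq:IFRA} and sum over $k$. For (ii), compare the indices $\lfloor sa_n\rfloor$ and $\lfloor ta_n\rfloor$. This gives $\P(L>t)\le\P(L>s)^{t/s}$ at continuity points $s<t$, and hence for all $0<s<t$ by right-continuity. If $\P(L>t)>0$, then $\P(L\le s)\le1-\P(L>t)^{s/t}=O(s)$.
\end{proof}

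\begin{Example}\label{ex:subFrechet}
Some of the sub-Fr\'echet partitions of \cite{SW19} come from no max-stable sequence. Let the jumps $J_\ell$ have L\'evy measure $\nu$ with $\nu(x,\infty)=x^{-\alpha}+x^{-\gamma}$, where $0<\gamma<\alpha<1$. As $x\downarrow0$, the number of weights $J_\ell/J_*$ exceeding $x$ is almost surely asymptotic to $(xJ_*)^{-\alpha}$. By \cite[Lemma 3.11]{P06}, the number of blocks of $\Pi_n$ therefore satisfies $K_n/n^\alpha\to L=\Gamma(1-\alpha)J_*^{-\alpha}$ almost surely. Since $\P(J_*>x)\ge1-e^{-\nu(x,\infty)}$, we have $\P(L\le s)\ge cs^{\gamma/\alpha}$ for some $c>0$ and all small $s$. Corollary \ref{coro:tails}(ii) rules this out for max-stable sequences. In particular, \eqref{eq:IFRA} does not extend to all max-i.d.\ vectors.
\end{Example}

\section{Poisson--Dirichlet hitting partitions}\label{sec:PD}

We give one sufficient and one necessary condition in each dimension. They meet as the dimension grows.

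\begin{Prop}\label{prop:finite}
Let $0\le\alpha<1$, $\theta>-\alpha$ and $n\ge2$.
\begin{enumerate}[(i)]
\item If $\theta\ge-\alpha/(n-1)$, then $\PD(\alpha,\theta)$ on $[n]$ is the hitting partition of an exchangeable max-stable vector.
\item If $\alpha>0$ and $\PD(\alpha,\theta)$ on $[n]$ is the hitting partition of a max-stable vector, then
\begin{equation}\label{eq:necessary}
\Bigl(1+\frac\theta\alpha\Bigr)\Bigl(1-\prod_{i=1}^{n-1}\frac{i-2\alpha}{i-\alpha}\Bigr)\ \ge\ 1-\prod_{i=1}^{n-1}\frac{i-\alpha}{i+\theta}.
\end{equation}
\end{enumerate}
\end{Prop}

\begin{proof}
(i) The rates below, and the identity \eqref{eq:deletion}, come from the decrement matrices of Gnedin and Pitman \cite{GP05a,GP05b}. For $1\le m\le N$, put
\[
\lambda(N,m)=\frac{\Gamma(m-\alpha)\,\Gamma(N-m+\theta)}{\Gamma(N+\theta+1-\alpha)}\,\bigl(m\theta+(N-m)\alpha\bigr),
\]
where $\theta\Gamma(\theta)$ is read as $\Gamma(\theta+1)$ when $m=N$. With $d=N-m$, we have
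\[
(d+\theta)\bigl(m\theta+(d+1)\alpha\bigr)+(m-\alpha)\bigl((m+1)\theta+d\alpha\bigr)=(m\theta+d\alpha)(N+\theta+1-\alpha).
\]
This gives, by continuity also when $d=\theta=0$,
\begin{equation}\label{eq:Pascal}
\lambda(N,m)=\lambda(N+1,m)+\lambda(N+1,m+1).
\end{equation}
The assumption on $\theta$ makes every $\lambda(n,m)$ non-negative, and $\lambda(n,n)>0$. With $A$ ranging over the non-empty subsets of $[n]$, define
\[
\zeta_i=\max_{A\ni i}\lambda(n,|A|)Z_A,\qquad i\in[n].
\]
The variables $1/(\lambda(n,|A|)Z_A)$ are independent exponential clocks with rates $\lambda(n,|A|)$. The hitting partition is built in the order in which they ring: when the clock of $A$ rings, the elements of $A$ not yet assigned, if any, form a block.

Suppose that the unassigned set $R$ has $N$ elements. By \eqref{eq:Pascal} and lack of memory, the next block is a given non-empty $C\subset R$ with probability proportional to $\lambda(N,|C|)$. Equivalently, it is proportional to $q(N,|C|)$, where
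\[
q(N,m)=(1-\alpha)_{m-1}\,\frac{\Gamma(N-m+\theta)}{\Gamma(N+\theta)}\,\frac{m\theta+(N-m)\alpha}{N}.
\]
For $n_1+\dots+n_k=N$, we have
\begin{equation}\label{eq:deletion}
\sum_{j=1}^kq(N,n_j)\,p_{\alpha,\theta}(n_1,\dots,n_{j-1},n_{j+1},\dots,n_k)=p_{\alpha,\theta}(n_1,\dots,n_k),
\end{equation}
with $p_{\alpha,\theta}(\emptyset)=1$. For $k=1$ this is immediate. For $k\ge2$, by \eqref{eq:EPPF}, the $j$-th term divided by the right-hand side is
\[
\frac{n_j\theta+(N-n_j)\alpha}{N(\theta+(k-1)\alpha)},
\]
and these ratios sum to one. By \eqref{eq:deletion} and induction on $N$, the law of the resulting partition of $R$ is proportional to $\PD(\alpha,\theta)$, and hence equal to it. Take $R=[n]$.

(ii) Let $p=\P(K=1)=(1-\alpha)_{n-1}/(\theta+1)_{n-1}>0$. The case $k=1$ of \eqref{eq:IFRA} reads $\P(K>2)\le(1-p)^2$, that is,
\begin{equation}\label{eq:two}
\P(K=2)/p\ge1-p .
\end{equation}
We use Vandermonde's identity $\sum_{m=0}^n\binom nm(-\alpha)_m(-\alpha)_{n-m}=(-2\alpha)_n$. Together with \eqref{eq:EPPF}, it gives
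\begin{align*}
\P(K=2)&=\frac{\theta+\alpha}{2(\theta+1)_{n-1}}\sum_{m=1}^{n-1}\binom nm(1-\alpha)_{m-1}(1-\alpha)_{n-m-1}\\
&=\frac{\theta+\alpha}{\alpha}\cdot\frac{(1-\alpha)_{n-1}-(1-2\alpha)_{n-1}}{(\theta+1)_{n-1}}.
\end{align*}
Substituting into \eqref{eq:two} yields \eqref{eq:necessary}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:PD}]
(i) If $\theta\ge0$, Proposition \ref{prop:finite}(i) applies for every $n$, and Theorem \ref{thm:paintbox} provides an exchangeable max-stable sequence. Conversely, suppose that $\PD(\alpha,\theta)$ is the hitting partition of a max-stable sequence. If $\alpha=0$, then $\theta>0$ by assumption. If $\alpha>0$, then \eqref{eq:necessary} holds for all $n$. The factors in its two products are $1-\alpha/(i-\alpha)$ and $1-(\theta+\alpha)/(i+\theta)$, so both products tend to zero. In the limit, $1+\theta/\alpha\ge1$.

(ii) By \eqref{eq:EPPF}, this partition has at most $m$ blocks, and it has more than one block with positive probability. Corollary \ref{coro:dichotomy} excludes it.
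\end{proof}

\begin{Rem}
For $\theta\ge0$ the sequence can be written down directly. Let $\tau$ be the measure on $(0,1]$ with $\tau[w,1]=w^{-\alpha}(1-w)^\theta$ for $0<w<1$, as in \cite{GP05a}. Integration by parts gives $\lambda(N,m)=\int w^m(1-w)^{N-m}\tau(dw)$. The vectors in the proof above are therefore the marginals of $\zeta_i=\max_\ell\xi_\ell Y_{\ell,i}$, where $\{(\xi_\ell,w_\ell)\}$ is a Poisson process with intensity $\xi^{-2}d\xi\,\tau(dw)$ and the $Y_{\ell,i}$ are conditionally independent Bernoulli$(w_\ell)$ variables. This is a L\'evy-frailty model in the sense of \cite{MS09}.
\end{Rem}

\begin{Rem}
By Proposition \ref{prop:finite}(i), no fixed dimension detects the threshold $\theta=0$. Further from the threshold, the obstruction can appear already for $n=3$. There, \eqref{eq:IFRA} reads
\[
(\theta+2\alpha)(\theta+1)(\theta+2)\le(\theta+\alpha)(\theta+3-\alpha)^2,
\]
which fails for $(\alpha,\theta)=(1/2,-2/5)$. The obstruction depends on max-stability, as Example \ref{ex:subFrechet} shows. This is why the range $-\alpha<\theta<0$ is left undecided for general max-i.d.\ sequences.
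\end{Rem}

\end{document}
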